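# Minimax Rates for Loadings and Tail Dependence in a Multivariate Spatial Factor Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

The copula of Krupskii and Genton adds common and variable-specific exponential factors to a multivariate Gaussian field. Its authors noticed that different loadings can give almost the same dependence. We determine how severe this effect is. We assume a fixed number of at least two locations, bounded loadings and a uniformly nonsingular Gaussian correlation matrix. We prove that the uniform and Hellinger distances between two such copulas are both equivalent to the distance between finitely many standardized latent cumulants. With $N$ replicates and an unknown correlation matrix, the minimax rate is then $N^{-1/12}$ for the loadings up to relabeling of the factors, $N^{-1/4}$ for tail dependence within a variable, and $N^{-1/2}(\log N)^{7/2}$ for tail dependence between variables. With a known correlation matrix the rates are $N^{-1/10}$, $N^{-1/4}$ and $N^{-1/2}(\log N)^3$. A rank-based estimator attains these rates, and knowing the margins does not improve them.

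**Some key words:** Cumulant; Factor copula; Minimax rate; Power sum; Tail dependence.

**Short title:** Minimax Rates in a Spatial Factor Copula

## 1 Introduction

When several variables are recorded repeatedly on a network of stations, one often wants to know how likely they are to be extreme together. Gaussian copulas have no tail dependence, so other constructions are needed. For $p\ge2$ variables at $n$ locations, Krupskii and Genton (2019) proposed the copula of
$$
W_{ij}=Z_{ij}+\alpha_{i0}^U\mathcal E_0^U+\alpha_i^U\mathcal E_i^U-\alpha_{i0}^L\mathcal E_0^L-\alpha_i^L\mathcal E_i^L\qquad(i=1,\dots,p,\ j=1,\dots,n).\tag{1}
$$
Here $Z$ is Gaussian with standard margins and correlation matrix $\Sigma$. The factors $\mathcal E$ are unit exponential, independent of each other and of $Z$, and the loadings $\alpha$ are nonnegative. The factors with index $0$ are common to all variables, and the others are specific to one.

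Model (1) extends the univariate model of Krupskii, Huser and Genton (2018). Related constructions are studied by Gong and Huser (2022), Dell'Oro, Gaetan and Opitz (2026) and Nag, Gunawan and Klein (2026); Bücher and Klein (2026) review the area. The usual theory for fitting copulas to ranks (Genest, Ghoudi and Rivest, 1995; Tsukahara, 2005) presupposes a nondegenerate parametrization. Krupskii and Genton found in simulations that their model is close to non-identifiable, and for $p=2$ they recommended setting $\alpha_2^U=\alpha_2^L=0$. We call this the *reduced model*. We know of no work that measures the near non-identifiability, its effect on estimated tail dependence, or the benefit of the reduction.

The closest results concern other singular models. Rotnitzky et al. (2000) treat information matrices of rank deficiency one, and Hallin and Ley (2014) find rates as slow as $N^{-1/8}$ for a scalar skewness parameter. For finite mixtures, Heinrich and Kahn (2018) and Wu and Yang (2020) obtain minimax rates, and Doss et al. (2023) compare the Hellinger distance between Gaussian mixtures with differences of moment tensors. We borrow the strategy of comparing a statistical distance with moments. The obstacle here is that a copula does not reveal moments. One must rule out that a change of loadings is imitated, even approximately, by a nonlinear change of margins.

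We prove that with two locations no such imitation is possible, uniformly over a parameter set that includes vanishing and tied loadings. This reduces minimax estimation to inequalities between power sums, which we solve. Table 1 shows the results.

**Table 1.** Minimax rates in model (1), for fixed $n\ge2$, bounded loadings and uniformly nonsingular $\Sigma$. Every entry also holds in the reduced model.

| Quantity | $\Sigma$ unknown | $\Sigma$ known |
|---|---|---|
| Loadings, up to relabeling of factors | $N^{-1/12}$ | $N^{-1/10}$ |
| Loadings, when the common ones are bounded away from 0 | $N^{-1/8}$ | $N^{-1/6}$ |
| Tail dependence within variable 1 | $N^{-1/4}$ | $N^{-1/4}$ |
| Tail dependence between variables 1 and 2 | $N^{-1/2}(\log N)^{7/2}$ | $N^{-1/2}(\log N)^{3}$ |

Section 2 states the comparison between copulas and cumulants. Section 3 derives an optimal estimator from it, Section 4 gives the rates, and Section 5 concludes. All proofs are in the Appendix.

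## 2 The model

We allow any number of factors and any pattern of loadings:
$$
W_{ij}=Z_{ij}+\sum_{k=1}^K a_{ik}\mathcal E_k,\qquad a_k=(a_{1k},\dots,a_{pk})^\top\in\mathbb R^p.\tag{2}
$$
Model (1) is a special case with $K=2p+2$. Fix $n\ge2$ and $B\ge2$. Let $\Theta$ be the set of $\theta=(\Sigma,a_1,\dots,a_K)$ such that all $|a_{ik}|\le B$ and all eigenvalues of $\Sigma$ are at least $1/B$. Write $C_\theta$ for the copula of $W$ and $c_\theta$ for its density. A tilde marks quantities belonging to a second parameter $\tilde\theta$. Constants in $\lesssim$ and $\asymp$, and positive constants denoted by $\kappa$, may depend on $n,p,K,B$.

Put $s_i^2=1+\sum_ka_{ik}^2$ and $b_{ik}=a_{ik}/s_i$. The standardized latent vector is
$$
X_{ij}=(W_{ij}-EW_{ij})/s_i=Z_{ij}/s_i+\sum_kb_{ik}(\mathcal E_k-1).
$$
Let $\Gamma$ be its correlation matrix. Its cumulants of order $|\nu|\ge3$ are $(|\nu|-1)!\sum_kb_k^\nu$, where $b_k^\nu=\prod_ib_{ik}^{\nu_i}$. Define
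$$
D(\theta,\tilde\theta)=\max\Big\{\|\Gamma-\tilde\Gamma\|_{\max},\ \max_{3\le|\nu|\le K+2}\Big|\sum_kb_k^\nu-\sum_k\tilde b_k^\nu\Big|\Big\}.
$$

**Proposition 1.** *For all $\theta,\tilde\theta\in\Theta$,*
$$
D(\theta,\tilde\theta)\ \lesssim\ \|C_\theta-C_{\tilde\theta}\|_\infty\ \le\ \|c_\theta^{1/2}-c_{\tilde\theta}^{1/2}\|_2\ \lesssim\ D(\theta,\tilde\theta).
$$

Appendices A.2 and A.3 contain the proof.

*Remark 1.* The condition $n\ge2$ is needed. If $n=1$, $\Sigma=I$ and the common loadings in (1) vanish, then $C_\theta$ is the independence copula whatever the specific loadings are. A second location helps because $W_{i1}-W_{i2}$ is Gaussian and independent of $W_{i1}+W_{i2}$, and this property fixes the latent scale.

## 3 Rank-Based Estimation

### 3.1 The estimator

We observe $N$ independent replicates with copula $C_\theta$ and arbitrary continuous margins. The parameter lies in a given compact set $\Theta_0\subset\Theta$, which can encode a pattern of loadings or a covariance model. Let $C_N$ be the empirical distribution function of the vectors of ranks divided by $N$. Let $\hat\theta$ be a measurable minimizer of $\|C_N-C_\theta\|_\infty$ over $\Theta_0$. Minimum distance estimators of this kind were studied by Tsukahara (2005).

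### 3.2 Optimality

Let the loss $L$ be a continuous pseudometric on $\Theta_0$. In the spirit of Donoho and Liu (1991), set
$$
\omega(\varepsilon)=\max\{L(\theta,\tilde\theta):\theta,\tilde\theta\in\Theta_0,\ D(\theta,\tilde\theta)\le\varepsilon\}.
$$

**Proposition 2.** *(a) For all $\theta\in\Theta_0$ and $t>0$,*
$$
P\{D(\hat\theta,\theta)>tN^{-1/2}\}\lesssim e^{-\kappa t^2}.
$$
*Outside this event, $L(\hat\theta,\theta)\le\omega(tN^{-1/2})$.*

*(b) Every estimator, even one that knows the margins, has maximal expected loss at least $\omega(\kappa N^{-1/2})/8$ over $\Theta_0$.*

See Appendix A.4 for the proof. We say that the *minimax rate* is $r_N$ if, as $N\to\infty$, the maximal expected loss is $\lesssim r_N$ for $\hat\theta$ and $\gtrsim r_N$ for every estimator that knows the margins. Suppose that $\omega(\varepsilon)\asymp\varepsilon^\gamma\log^{\gamma'}(1/\varepsilon)$ as $\varepsilon\to0$, with $0<\gamma\le1$ and $\gamma'\ge0$. Integrating (a) then shows that the minimax rate is $\omega(N^{-1/2})$.

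*Remark 2.* By Propositions 1 and 2, the fitted copula converges in Hellinger distance at rate $N^{-1/2}$, uniformly over $\Theta_0$. A good fit is therefore compatible with very inaccurate loadings.

## 4 Application to loadings and tail dependence

We now consider the parameters in $\Theta$ that have the form (1). Put $q=2$ when $\Sigma$ is unknown and $q=1$ when it is fixed and known. The risk under a parametric correlation model lies between these two cases.

### 4.1 The loadings

A common factor that loads on one variable only cannot be told from a specific factor. We therefore use the matching loss
$$
L(\theta,\tilde\theta)=\min_\pi\max_k\|a_k-\tilde a_{\pi(k)}\|,
$$
where $\pi$ runs over the permutations of the factors.

**Proposition 3.** *(a) In model (1), the minimax rate for the matching loss is $N^{-1/(2q+8)}$, for every $p\ge2$.*

*(b) If all common loadings in (1) are restricted to $[1/B,B]$, the minimax rate for the labeled vector of loadings is $N^{-1/(2q+4)}$.*

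*(c) In model (2) with $\Theta_0=\Theta$, the minimax rate for the matching loss is $N^{-1/(2K+4)}$.*

*Parts (a) and (b) also hold in the reduced model.*

Appendix A.5 contains the proof.

*Remark 3.* Each variable in (1) carries four factors. Two different lists of four loadings of size $\varepsilon$ can share their power sums of orders 3, 4 and 5, and the copulas can then be within $O(\varepsilon^6)$ of each other. The reduced model leaves four factors on the first variable, so it does not change the rate. If all free loadings lie in $[1/B,B]$, the error of $\hat\theta$ is $O(N^{-1/2})$; see Appendix A.5.

### 4.2 Tail dependence

Let $\lambda_{11}$ be the upper tail dependence coefficient of $(W_{11},W_{12})$. Let $\lambda_{12}$ be that of $(W_{1j},W_{2j'})$, for fixed $j,j'$. Lower tails are treated by changing signs.

Krupskii, Huser and Genton (2018, Proposition 1) show that a shared factor whose tail is asymptotically proportional to $v^\beta e^{-v/\alpha}$ gives the coefficient $2\Phi[-\{(1-\rho)/2\}^{1/2}/\alpha]$. Here $\rho$ is the Gaussian correlation and $\Phi$ is the standard normal distribution function. This gives $\lambda_{11}$, with $\alpha=\max(\alpha_{10}^U,\alpha_1^U)$.

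For zero lower loadings, Krupskii and Genton (2019, Proposition 1) show that $\lambda_{12}>0$ if $\alpha_{i0}^U>\alpha_i^U$ for both $i$, and that $\lambda_{12}=0$ if one inequality is strictly reversed. Lemma 4 below covers all parameter values.

**Proposition 4.** *In model (1) and in the reduced model, under absolute error loss,*

*(a) the minimax rate for $\lambda_{11}$ is $N^{-1/4}$;*

*(b) the minimax rate for $\lambda_{12}$ is $N^{-1/2}(\log N)^{(q+5)/2}$.*

Appendix A.6 contains the proof.

*Remark 4.* Tail dependence between variables is thus asymptotically much easier to estimate than tail dependence within one. Its logarithmic factor has two sources. When $\alpha_1^U/\alpha_{10}^U=1-\delta$, the coefficient can be of order $\delta\log(1/\delta)$. It keeps this order for loadings as small as $\{\log(1/\delta)\}^{-1/2}$, and $\delta$ may then be visible only in cumulants of order $q+3$ and higher.

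## 5 Conclusion

Under our assumptions, the near non-identifiability of model (1) is described, up to constants, by finitely many cumulants. It is severe for the loadings, moderate for tail dependence within a variable, and only logarithmic for tail dependence between variables. Known margins do not change these rates, and the reduced model has the same rates for all quantities in Table 1.

The rates are worst-case rates for a fixed network, and we have not tracked how the constants depend on $n$. The estimator $\hat\theta$ was chosen for its theory rather than its speed. Our lower bounds apply to the pseudo-likelihood estimator, but we have not shown that it attains them.

## Appendix

We abbreviate $D=D(\theta,\tilde\theta)$. The density and distribution function of $X$ are $f$ and $F$, and those of $X_{ij}$ are $f_i$ and $F_i$.

### A.1 Two lemmas on power sums

For lists $x,\tilde x\in[-R,R]^m$ let $\Delta(t)=\#\{k:x_k>t\}-\#\{k:\tilde x_k>t\}$. For smooth $G$,
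$$
\sum_kG(x_k)-\sum_kG(\tilde x_k)=\int G'(t)\Delta(t)\,dt.\tag{3}
$$
Call the lists *signed* if each consists of $m_+\ge1$ nonnegative and $m_-\ge1$ nonpositive entries, with $m_++m_-=m$. The first lemma uses the classical technique of counting sign changes (Karlin and Studden, 1966). Its constants depend on $m$ and $R$.

**Lemma 1.** *Let $q=2$, or let $q=1$ and the lists be signed. Suppose that their power sums of orders $q+1,\dots,q+m$ differ by at most $\varepsilon$.*

*(i) There is a monic polynomial $Q$ of degree at most $m-1$, with simple roots in $[-R,R]$, such that $t^qQ\Delta$ has constant sign and $\int|t^qQ\Delta|\lesssim\varepsilon$. For signed lists, $Q$ has at most $m_+-1$ positive and at most $m_--1$ negative roots.*

*(ii) The sorted lists differ entrywise by $\lesssim\varepsilon^{1/(m+q)}$.*

*(iii) For smooth $g$, $|\int t^qg\Delta|\lesssim\varepsilon\|g\|_{C^{m-1}[-R,R]}$.*

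*Proof.* The function $\Delta$ is integer valued, has compact support and has total variation at most $2m$. It therefore changes sign at most $m-1$ times, and so does $t^2\Delta$. For signed lists, apply this count on each half-line and allow one more change at $0$. Place the roots of $Q$ at the sign changes of $t^q\Delta$. Then $\int|t^qQ\Delta|=|\int t^qQ\Delta|\lesssim\varepsilon$ by (3).

On the interval $I$ between the $k$th sorted entries we have $|\Delta|\ge1$. A monic polynomial $P$ satisfies $\int_I|P|\gtrsim|I|^{\deg P+1}$. Taking $P=t^qQ$ gives (ii).

For (iii), interpolate $g$ at the roots of $Q$, so that $g=P+Qg_1$ with $\deg P<\deg Q$. By Newton's formula, the coefficients of $P$ and the divided difference $g_1$ are $\lesssim\|g\|_{C^{m-1}}$. Apply (3) to the first term and (i) to the second. ∎

Call a smooth function $\Psi(b_1,\dots,b_K)$ on $(\mathbb R^p)^K$ *flat* if, for each $k$, its first and second derivatives in $b_k$ vanish on $\{b_k=0\}$.

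**Lemma 2.** *If $\Psi$ is flat and symmetric in $b_1,\dots,b_K$, then $|\Psi(b)-\Psi(\tilde b)|\lesssim D\|\Psi\|$, where $\|\Psi\|$ is the $C^{K+p+3}$ norm on $[-2,2]^{pK}$.*

*Proof.* First let $G$ be smooth on $\mathbb R^p$ with $\nabla G(x)=O(\|x\|^2)$. We show that
$$
\Big|\sum_kG(b_k)-\sum_kG(\tilde b_k)\Big|\lesssim D\|G\|.\tag{4}
$$
All $b_k,\tilde b_k$ lie in $[-1,1]^p$, so we may cut $G$ off outside $[-2,2]^p$. Its Fourier transform then satisfies $|\hat G(\xi)|\lesssim\|G\|(1+\|\xi\|)^{-K-p-3}$, and
$$
G(x)-G(0)=\int\hat G(\xi)\,e(\xi^\top x)\,d\xi,\qquad e(t)=e^{\mathrm it}-1-\mathrm it+t^2/2.
$$
Apply Lemma 1(iii), with $q=2$ and $m=K$, to the projections on the direction of $\xi$. It bounds $|\sum_ke(\xi^\top b_k)-\sum_ke(\xi^\top\tilde b_k)|$ by a constant times $D(1+\|\xi\|)^{K+2}$. Integration gives (4).

By symmetry, $K!\,\Psi(b)$ is the sum of $\Psi(b_{k_1},\dots,b_{k_K})$ over distinct indices. Inclusion–exclusion turns this into a fixed linear combination of unrestricted sums in which some arguments share an index. In each sum, replace $b$ by $\tilde b$ one index at a time. Each step consists of boundedly many differences of the form (4), where $G(x)$ is $\Psi$ with some arguments equal to $x$ and the others frozen. Flatness gives $\nabla G(x)=O(\|x\|^2)$. ∎

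### A.2 Proof of Proposition 1: the upper bounds

The middle inequality holds because total variation is bounded by the Hellinger distance.

Use $(\Gamma,b)$ as the parameter. The Gaussian part of $X$ has covariance matrix $S$ with entries $\Gamma_{ij,i'j'}-\sum_kb_{ik}b_{i'k}$. The set $\Theta$ is a compact subset of the open set $\mathcal O$ on which $S$ is positive definite. The bounds below are locally uniform on $\mathcal O$.

*Smoothness.* Given the factors, $X$ is Gaussian. Hence, for any derivative $\partial$ in $(x,\Gamma,b)$, the ratio $(\partial f/f)(X)$ is the conditional expectation given $X$ of a polynomial in $(X,\mathcal E)$. By Jensen's inequality it has bounded moments of every order. The same holds for $\partial f_i/f_i$.

If $\partial$ is a parameter derivative of positive order, then $\int\partial f_i=0$. Hölder's inequality gives $|\partial F_i|\lesssim\min(F_i,1-F_i)^{1-\epsilon}$ for each fixed $\epsilon>0$. Since $f_i$ is log-concave,
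$$
\min(F_i,1-F_i)\lesssim f_i.\tag{5}
$$
So $(\partial F_i/f_i)(X_{ij})$ also has bounded moments of every order.

Now $c_\theta(u)=f(x)/\prod_{i,j}f_i(x_{ij})$ with $x_{ij}=F_i^{-1}(u_{ij})$, and a first parameter derivative of $x_{ij}$ equals $-\partial F_i/f_i$. By induction, each parameter derivative of $c_\theta^{1/2}$ is $c_\theta^{1/2}$ times a polynomial in the ratios above. It is therefore bounded in $L^2$. In the same way, each parameter derivative of $f^{1/4}$ is bounded in $L^4$.

*Flatness.* The characteristic function of $X$ is
$$
\exp\Big\{-\tfrac12t^\top\Gamma t+\sum_k\psi\Big(\sum_{i,j}b_{ik}t_{ij}\Big)\Big\},\qquad\psi(s)=-\log(1-\mathrm is)-\mathrm is+s^2/2=O(s^3).
$$
For fixed $\Gamma$, the functions $f,F,f_i,F_i$ are therefore symmetric and flat in $b$. By the chain rule, so are $c_\theta^{1/2}$ and $f^{1/4}$.

*Conclusion.* Take a smooth symmetric $\chi_0$ with compact support in $\mathcal O$ that equals $1$ near $\Theta$. Let $T:\mathbb R^p\to\mathbb R^p$ be smooth, zero near the origin and uniformly close to the identity. Then $\chi=\chi_0(\Gamma,Tb_1,\dots,Tb_K)$ is symmetric and flat, equals $1$ on $\Theta$, and has compact support in $\mathcal O$.

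For compactly supported $g$ with $\|g\|_2=1$, the function $\chi\int gc_\theta^{1/2}$ has derivatives bounded uniformly in $g$. Use Lemma 2 to change $b$ and the mean value theorem to change $\Gamma$. Taking the supremum over $g$ gives $\|c_\theta^{1/2}-c_{\tilde\theta}^{1/2}\|_2\lesssim D$. ∎

The same argument gives $\|f^{1/4}-\tilde f^{1/4}\|_4\lesssim D$. By Hölder's inequality, for every measurable $g$,
$$
\int|g|\,|f-\tilde f|\lesssim D\Big\{\int|g|^{4/3}(f+\tilde f)\Big\}^{3/4}.\tag{6}
$$
It also applies to any fixed $x$-derivative $\partial_x$ of $F$ or of one of its margins, whose parameter derivatives are bounded uniformly in $x$. Thus
$$
\|\partial_x(F-\tilde F)\|_\infty\lesssim D.\tag{7}
$$

### A.3 Proof of Proposition 1: the lower bound

Fix $i$. The half-difference of $X_{i1}$ and $X_{i2}$ is $N(0,\tau^2)$, where $\tau^2=(1-\Gamma_{i1,i2})/2$. It is independent of their average, whose density $m$ is smooth, positive, bounded and log-concave. The density $f_*$ of the pair therefore satisfies
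$$
\log f_*(s+t,s-t)=\log m(s)-t^2/(2\tau^2)+\text{const}.\tag{8}
$$

We use the following maximum principle twice. Suppose that $g>0$, that $(gw')'$ has the sign of $w$, and that $w(s_0)\ne0$. Move from $s_0$ in a direction in which $|w|$ has nonnegative derivative. Along that half-line $w$ keeps its sign and $|gw'|$ increases. Hence $|w|$ increases there, and eventually $|w'|\ge\kappa_0/g$ for some $\kappa_0>0$.

*Step 1: if $C_\theta=C_{\tilde\theta}$, then $X$ and $\tilde X$ have the same law.* Let $h=\tilde F_i^{-1}\circ F_i$, an increasing diffeomorphism of $\mathbb R$. Then $f_*(x,y)=\tilde f_*\{h(x),h(y)\}h'(x)h'(y)$. Insert (8) on both sides and compare the coefficients of $t^2$:
$$
-\frac1{2\tau^2}=\frac12\,\frac{\tilde m'(h)}{\tilde m(h)}\,h''-\frac{h'^2}{2\tilde\tau^2}+(\log h')''.
$$
With $w=\log(\tau h'/\tilde\tau)$ and $g=(\tilde m\circ h)^{1/2}$, this reads
$$
(gw')'=g\,(e^{2w}-1)/(2\tau^2).
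$$
Suppose $w\not\equiv0$, and take the half-line above. Since $g$ is bounded, $|w|$ grows at least linearly along it. If $w<0$ there, then $h'$ is integrable on the half-line, which is impossible because $h$ is onto. If $w>0$ there, exchange $\theta$ and $\tilde\theta$. This replaces $w$ by $-w\circ h^{-1}$, which is negative with increasing modulus on a half-line, and the same contradiction follows.

So $h$ is affine. Both margins are standardized, so $h$ is the identity. Thus all margins agree, and the laws agree.

*Step 2: linearization.* Suppose the bound fails. Then there is a sequence of pairs with $D>0$ and $\|C_\theta-C_{\tilde\theta}\|_\infty=o(D)$. Pass to a subsequence along which both parameters converge. By Step 1 the two limits give the same law, so $D\to0$.

By (7) and the Arzelà–Ascoli theorem, we may assume that $(\tilde F-F)/D$ converges locally uniformly, with all derivatives, to a function $\dot F$. We assume the same for all margins and mark the limits by dots. By (6), moments of $(\tilde f-f)/D$ converge to those of $\dot f$, and likewise for margins.

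Let $h_i=F_i^{-1}\circ\tilde F_i$. Along the sequence, $\tilde F(x)=F[\{h_i(x_{ij})\}_{i,j}]+o(D)$. Divide by $D$ and pass to the limit. With undotted symbols now referring to the limiting law, we get
$$
\dot F=\sum_{i,j}v_i(x_{ij})\frac{\partial F}{\partial x_{ij}},\qquad v_i=\dot F_i/f_i.\tag{9}
$$
The same identity holds for each margin. Applying (6) to indicators of half-lines and then (5) gives
$$
|v_i|\lesssim f_i^{-1/4}.\tag{10}
$$

*Step 3: $v_i$ is affine.* Write $v=v_i$. For the pair $(X_{i1},X_{i2})$, (9) gives $\dot f_*=\partial_x\{v(x)f_*\}+\partial_y\{v(y)f_*\}$. At $(x,y)=(s+t,s-t)$ this is
$$
\frac{\dot f_*}{f_*}=v'(x)+v'(y)+\frac{m'(s)}{2m(s)}\{v(x)+v(y)\}-\frac t{2\tau^2}\{v(x)-v(y)\}.
$$
By (8), the coefficient of $t^2$ on the left is a constant $c_0$. On the right it is $v'''+m'v''/(2m)-v'/\tau^2$. So $w=v'+c_0\tau^2$ solves
$$
(m^{1/2}w')'=m^{1/2}w/\tau^2.
$$
Suppose $w\not\equiv0$. Then $v''$ has constant sign and $|v''|\ge\kappa_0m^{-1/2}$ on a half-line, say to the right. Since $m$ is eventually decreasing, for large $s$,
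$$
|v(s+1)-2v(s)+v(s-1)|\ge\kappa_0\,m(s-1)^{-1/2}.
$$
But $f_i$ is the convolution of $m$ with the $N(0,\tau^2)$ density, so $f_i\gtrsim m(s-1)$ on $[s-1,s+1]$. By (10), the left side is $\lesssim m(s-1)^{-1/4}$. This is a contradiction as $s\to\infty$. Hence $v$ is affine.

*Step 4.* Standardization gives $\int x\dot f_i=\int x^2\dot f_i=0$. Since $\dot f_i=(v_if_i)'$, we get $Ev_i(X_{i1})=E\{X_{i1}v_i(X_{i1})\}=0$, and so $v_i=0$. By (9), $\dot F=0$. Along the sequence, all moments of $X$ and $\tilde X$ up to order $K+2$ therefore differ by $o(D)$, and so do the cumulants. This says $D=o(D)$, a contradiction. ∎

### A.4 Proof of Proposition 2

Let $G_N$ be the empirical distribution function of the replicates on their true uniform scales, and put $e_N=\|G_N-C_\theta\|_\infty$. Each normalized rank is within $e_N$ of the corresponding uniform variable. Copulas are 1-Lipschitz in each argument, so $\|C_N-C_\theta\|_\infty\le(np+1)e_N$. By Proposition 1 and the definition of $\hat\theta$, we have $D(\hat\theta,\theta)\lesssim e_N$. Kiefer (1961) shows that $P(e_N>tN^{-1/2})\lesssim e^{-t^2}$, with a constant depending only on the dimension. This proves (a).

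If $D\le\kappa N^{-1/2}$ with $\kappa$ small, Proposition 1 bounds the total variation distance between the two laws of the sample by $1/2$. Under one of them, any estimator has loss at least $L(\theta,\tilde\theta)/2$ with probability at least $1/4$. This is Le Cam's two-point argument, and it proves (b). ∎

### A.5 Proof of Proposition 3

By Proposition 2 it suffices to find the order of $\omega$, so we take $D$ small. The map $a\mapsto b$ is bi-Lipschitz on $\Theta$ and commutes with permutations of the factors. We may therefore work with standardized loadings. In model (1) write
$$
u_i=\alpha_{i0}^U/s_i,\qquad u_i^*=\alpha_i^U/s_i,\qquad l_i=\alpha_{i0}^L/s_i,\qquad l_i^*=\alpha_i^L/s_i.
$$

If $\Sigma$ is known, the identity $1-\Gamma_{i1,i2}=(1-\Sigma_{i1,i2})/s_i^2$ gives $|s_i-\tilde s_i|\lesssim D$. Hence $S$, and then $\sum_kb_kb_k^\top$, changes by $O(D)$. For both values of $q$, the power sums of orders $q+1,\dots,K+2$ thus differ by $O(D)$.

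**Lemma 3.** *In model (1), let $\mu=\min(u_1,u_2)>0$ and $\xi=\{\log(u_i/\tilde u_i)\}_{i=1,2}$, with $\|\xi\|=\infty$ if $\tilde u_1\tilde u_2=0$. Then*
$$
\min(1,\|\xi\|)\lesssim D\mu^{-4}.
$$
*The same holds for any two variables, and with $l$ in place of $u$.*

*Proof.* Consider the exponents $\nu=(3,1),(2,1),(2,2),(1,2),(1,3)$. They are ordered by slope, and the parity of $|\nu|$ alternates. Only common factors contribute to these monomials. With $e_\nu=u^\nu-\tilde u^\nu$ and $g_\nu=l^\nu-\tilde l^\nu$, we get
$$
|e_\nu+(-1)^{|\nu|}g_\nu|\le D.
$$
The sequence $g_\nu$ changes sign at most once. Indeed, either its sign is that of a linear form in $\nu$, or one of its two terms vanishes identically.

The four consecutive pairs of exponents span four cones. The line orthogonal to $\xi$ stays at a fixed positive angle from at least two of them. On each of those two pairs, $e_\nu=u^\nu(1-e^{-\nu^\top\xi})$ has constant sign and $|e_\nu|\gtrsim\mu^4\min(1,\|\xi\|)$. This is also true if $\|\xi\|=\infty$. If that lower bound exceeded $D$, then $g_\nu$ would change sign across both pairs, which is impossible. ∎

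*Upper bound in (a).* Put $\eta=D^{1/(q+4)}$. Apply Lemma 1(ii) to the signed list $(u_i,u_i^*,-l_i,-l_i^*)$. It shows that
$$
\text{the unordered pairs }\{u_i,u_i^*\}\text{ and }\{\tilde u_i,\tilde u_i^*\}\text{ agree within }O(\eta).\tag{11}
$$
We match the upper factors; the lower ones are treated in the same way.

Suppose that $u$ or $\tilde u$ has two coordinates of size at least $\eta$, say $u_1,u_2\ge\eta$. Since $D\eta^{-4}\le\eta$, Lemma 3 gives $\tilde u_1/u_1=1+O(\eta)$. For each $i\ge2$, either $u_i,\tilde u_i<\eta$, or Lemma 3 applies to variables $1$ and $i$ with $\mu\ge\eta/2$, possibly after exchanging $\theta$ and $\tilde\theta$. Thus $\|u-\tilde u\|\lesssim\eta$, and (11) gives $|u_i^*-\tilde u_i^*|\lesssim\eta$.

Otherwise, replace each of $u$ and $\tilde u$ by its $p$ projections on the coordinate axes. Up to $O(\eta)$, this only adds $p-1$ zero vectors to each list of upper factors. By (11) the new lists match within $O(\eta)$. Deleting a vector common to two lists at most doubles their matching distance, so the zeros can be removed. Hence $\omega(\varepsilon)\lesssim\varepsilon^{1/(q+4)}$.

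*Upper bound in (b).* Lemma 3 gives $\|u-\tilde u\|+\|l-\tilde l\|\lesssim D$. The power sums of orders $q+1$ and $q+2$ of $(u_i^*,-l_i^*)$ therefore change by $O(D)$. Lemma 1(ii) gives $\omega(\varepsilon)\lesssim\varepsilon^{1/(q+2)}$. Here $Q$ is $1$ or $t$. If the free specific loadings are also bounded away from zero, Lemma 1(i) gives $\omega(\varepsilon)\lesssim\varepsilon$, as stated in Remark 3.

*Upper bound in (c).* We project onto a line, as in Doss et al. (2023). A union bound on the sphere gives a unit vector $e$ with $|e^\top(b_k-\tilde b_{k'})|\gtrsim\|b_k-\tilde b_{k'}\|$ for all $k,k'$. Lemma 1(ii) for the projections gives $\omega(\varepsilon)\lesssim\varepsilon^{1/(K+2)}$.

*Lower bounds.* Here and in Appendix A.6, the two parameters have the same $\Gamma$. Their standardized loadings differ only for factors that act on variable 1 alone. If $q=1$, we preserve the sum of squares of these loadings, so $\Sigma$ is unchanged. If $q=2$, we take $\Sigma=I$; then $\tilde\Sigma$ tends to $I$ and is admissible. In model (1), all the pairs have $\alpha_2^U=\alpha_2^L=0$, so they also serve for the reduced model.

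Let $x\in\mathbb R^m$ have distinct nonzero entries. The power sums of orders $q+1,\dots,q+m-1$ have a Jacobian of rank $m-1$ at $x$, by the Vandermonde formula. Hence some nearby $\tilde x$, which is not a permutation of $x$, has the same signs and the same values of these sums. The loadings $\eta x$ and $\eta\tilde x$ give $L\gtrsim\eta$ and $D\lesssim\eta^{q+m}$ as $\eta\to0$.

For (a), take $m=4$ with two entries of each sign, and all other loadings zero. For (b), take $m=2$ with opposite signs as the specific loadings of variable 1, and common loadings $\alpha$ near $1$. For (c), take $m=K$ and $q=2$. ∎

### A.6 Proof of Proposition 4

Write $(X_1,X_2)$ for the standardized pair that defines $\lambda_{12}$, and put $R_i=X_i-u_i\mathcal E_0^U$. The positive case of the next lemma is a standard calculation going back to Breiman (1965); see Engelke, Opitz and Wadsworth (2019).

**Lemma 4.** *If $u_i>u_i^*$ for $i=1,2$, then $\lambda_{12}=E\min(A_1,A_2)$, where $A_i=e^{R_i/u_i}/Ee^{R_i/u_i}$. Otherwise $\lambda_{12}=0$.*

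*Proof.* Let $P(X_i>x_i)=r\to0$. Up to exchanging the variables, there are three cases.

*Case 1: $u_i>0$ and $u_i\ge u_i^*$ for both $i$.* Integrating out $\mathcal E_0^U$ shows that $m_i:=re^{x_i/u_i}$ tends to $Ee^{R_i/u_i}$, which is infinite exactly when $u_i=u_i^*$. It also gives
$$
P(X_1>x_1,X_2>x_2)/r=E\min(1/r,\ e^{R_1/u_1}/m_1,\ e^{R_2/u_2}/m_2).
$$
The minimum is bounded by a constant times the integrable variable $e^{R_1/(2u_1)+R_2/(2u_2)}$. Dominated convergence gives the claim.

*Case 2: $u_1^*>u_1$.* Write $X_1=u_1^*\mathcal E_1^U+T$, so that $Ee^{T/u_1^*}<\infty$. Then $re^{x_1/u_1^*}$ has a positive limit, while
$$
e^{x_1/u_1^*}P(X_1>x_1,X_2>x_2)\le E(e^{T/u_1^*};X_2>x_2)\to0.
$$

*Case 3: $u_1=u_1^*=0$.* Now $X_1$ is a normal variable plus an independent variable that is bounded above, so $P(X_1>x_1+1)=o(r)$. Write $X_1=\sigma Y+T$, with $\sigma>0$ and $Y$ standard normal and independent of $(T,X_2)$. For fixed $y$,
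$$
P(X_1>x_1,Y\le y)\le\frac{P(X_1>x_1+1)}{P(Y>y+1/\sigma)}=o(r),\qquad P(X_2>x_2,Y>y)=rP(Y>y).
$$
Let $y\to\infty$. This argument also gives $\lambda_{11}=0$. ∎

*Part (a).* Let $x=\max(u_1,u_1^*)$. Then $\lambda_{11}=2\Phi(-\tau/x)$, with $\tau$ as in (8). Assume $x\ge\tilde x$, and apply Lemma 1(i) with $q=2$ to $(u_1,u_1^*,-l_1,-l_1^*)$. The polynomial $Q$ has at most one positive root and at most two others. Integrating over the upper half of $[\tilde x,x]$, where $t\ge x/2$ and $|\Delta|\ge1$, gives
$$
x^4(x-\tilde x)^2\lesssim D.
$$
Since $\tau\asymp1$, the derivative of $2\Phi(-\tau/x)$ is $O(x^2)$ in $x$ and bounded in $\tau$. Therefore
$$
|\lambda_{11}-\tilde\lambda_{11}|\lesssim x^2(x-\tilde x)+D\lesssim D^{1/2}.
$$

Conversely, compare $(u_1,u_1^*)=(1,1)/2$ with $(\sqrt{1+\eta},\sqrt{1-\eta})/2$, all other loadings being zero. Then $D\lesssim\eta^2$ and $|\lambda_{11}-\tilde\lambda_{11}|\gtrsim\eta$. So $\omega(\varepsilon)\asymp\varepsilon^{1/2}$.

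*Part (b), upper bound.* We may assume that $\lambda_{12}\ge\tilde\lambda_{12}$ and $\lambda_{12}>D>0$. Then $u_i>u_i^*$ for $i=1,2$. Put $\mu=\min(u_1,u_2)$ and $(x_k,y_k)=(b_{1k}/u_1,b_{2k}/u_2)$. Let $\varrho^2\asymp\mu^{-2}$ be the variance of the Gaussian part of $X_1/u_1-X_2/u_2$. For $0<\operatorname{Re}z<1$,
$$
EA_1^zA_2^{1-z}=e^{-\varrho^2z(1-z)/2}\prod_k\frac{(1-x_k)^z(1-y_k)^{1-z}}{1-zx_k-(1-z)y_k},\tag{12}
$$
where the product omits $\mathcal E_0^U$. Each factor of the product has modulus at most $1$, by the inequality of arithmetic and geometric means. Taking $z=1/2$ gives $D<\lambda_{12}\le e^{-\varrho^2/8}$. Together with Lemma 3, this yields
$$
\mu^{-2}\lesssim\log(1/D),\qquad\tilde u_i/u_i=1+O(D\mu^{-4}).\tag{13}
$$

We separate the factors of (12) that vanish at the boundary $u_i^*=u_i$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $1-x$ on $[1/2,\infty)$. Put $w_i=\max\{\zeta(u_i^*/u_i),0\}$ and $\bar A_i=A_i/w_i$. Define
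$$
J(t_1,t_2)=E\min(t_1\bar A_1,t_2\bar A_2),\qquad 0\le t_1,t_2\le1,
$$
so that $\lambda_{12}=J(w)$. With $\sigma=\operatorname{Re}z$, (12) gives
$$
|E\bar A_1^z\bar A_2^{1-z}|\lesssim\frac{\exp[-\varrho^2\operatorname{Re}\{z(1-z)\}/2]}{\sigma(1-\sigma)}.\tag{14}
$$

*Step 1: $|w_i-\tilde w_i|\lesssim D\mu^{-q-3}$.* For $q<r\le q+3$, the $r$th power sum of $(u_i^*,-l_i,-l_i^*)$ changes by at most
$$
O(D)+|u_i^r-\tilde u_i^r|\lesssim D\mu^{-q-3}u_i^r,
$$
by (13). For these lists, the polynomial $Q$ of Lemma 1 has degree at most two and no positive root. Its coefficients are therefore nonnegative, and (3) gives
$$
\int|t^qQ\Delta|\lesssim D\mu^{-q-3}u_i^{q+1}Q(u_i).
$$
For $t\ge u_i/4$ we have $t^qQ(t)\gtrsim u_i^qQ(u_i)$. So the part of the interval between $u_i^*$ and $\tilde u_i^*$ that lies above $u_i/4$ has length $\lesssim D\mu^{-q-3}u_i$. The function $\max(\zeta,0)$ is Lipschitz, and it is constant on each side of $[1/4,1]$. With (13), the claim follows.

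*Step 2: changing $w$.* Let $\delta=\max_i|w_i-\tilde w_i|$, which is small by Step 1 and (13). In each argument, $J$ is concave, nondecreasing and zero at zero. Hence $|J(w)-J(\tilde w)|\le J(\delta,1)+J(1,\delta)$. Use $J(\delta,1)\le\delta^\sigma E\bar A_1^\sigma\bar A_2^{1-\sigma}$ and (14), with $1-\sigma=1/\log(1/\delta)$, and treat $J(1,\delta)$ symmetrically. This gives
$$
|J(w)-J(\tilde w)|\lesssim\delta\log(1/\delta)\lesssim D\{\log(1/D)\}^{(q+5)/2}.
$$

*Step 3: $|J(\tilde w)-\tilde\lambda_{12}|\lesssim D$.* If $\tilde w_1\tilde w_2=0$, both terms vanish. Otherwise $\tilde\lambda_{12}=\tilde J(\tilde w)$, and (14) also holds for $\tilde\theta$. Let $z=1/2+\mathrm is$. The Fourier transform of the Cauchy density gives
$$
J(t_1,t_2)=\frac1{2\pi}\int_{\mathbb R}t_1^zt_2^{1-z}\,E\bar A_1^z\bar A_2^{1-z}\,\frac{ds}{1/4+s^2}.\tag{15}
$$
Let $\Lambda(x)=\log\{(1-x)/\zeta(x)\}$, extended by $0$ on $[1/2,\infty)$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$. Define
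$$
G_z(x,y)=\chi(x+y)\Big[z\Lambda(x)+(1-z)\Lambda(y)-\log\{1-zx-(1-z)y\}+\tfrac12z(1-z)(x-y)^2\Big].
$$
By (12), $E\bar A_1^z\bar A_2^{1-z}=e^{H(z)}$, where
$$
H(z)=-\tfrac12z(1-z)\operatorname{var}(X_1/u_1-X_2/u_2)+\sum_{k=1}^KG_z(x_k,y_k).
$$
The factor $\mathcal E_0^U$ contributes nothing here, because it cancels in the variance and $G_z(1,1)=0$.

Where $\chi(x+y)\neq0$, the real part of $1-zx-(1-z)y$ is at least $1/4$. So $G_z$ is smooth, and its derivatives grow at most polynomially in $|z|,|x|,|y|$. A Taylor expansion shows that $G_z$ and its first two derivatives vanish at the origin.

Apply (4) with the denominators $u_1,u_2$ frozen, and then change them using (13). The variance term depends only on $\Gamma,u_1,u_2$. We obtain $|H(z)-\tilde H(z)|\lesssim D(|z|/\mu)^M$ for a fixed $M$. By (14) and (15),
$$
|J(\tilde w)-\tilde J(\tilde w)|\lesssim D\int(|z|/\mu)^Me^{-\kappa(1+s^2)/\mu^2}\,ds\lesssim D.
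$$
Steps 2 and 3 give $\omega(\varepsilon)\lesssim\varepsilon\{\log(1/\varepsilon)\}^{(q+5)/2}$.

*Part (b), lower bound.* By the implicit function theorem, there is a smooth curve $x(\delta)\in\mathbb R^3$ with $x(0)=(1,-1,-2)$ and first coordinate $1-\delta$, along which the power sums of orders $q+1$ and $q+2$ are constant. For $\theta$, take
$$
u_1=u_2=\mu,\qquad(u_1^*,-l_1,-l_1^*)=\mu\,x(\delta),
$$
with all other loadings zero. For $\tilde\theta$, use $x(0)$ instead. Then $D\lesssim\delta\mu^{q+3}$, and $\tilde\lambda_{12}=0$ by Lemma 4. Choose $\mu^{-2}=\kappa\log(1/\delta)$, with $\kappa$ so small that $e^{-\varrho^2/2}\ge\delta^{1/2}$.

Under $\theta$ we have $A_1=\delta e^{(1-\delta)\mathcal E_1^U}Y_1V$ and $A_2=Y_2$. Here $Y_1,Y_2$ are lognormal with mean one. The independent variable $V$ comes from the lower factors; it has mean one and is at most $7$ for small $\delta$.

Change measure with density $Y_1V$. The variable $\mathcal E_1^U$ remains unit exponential and independent of the rest, while $\log(Y_2/Y_1)$ becomes $N(-\varrho^2/2,\varrho^2)$. So $Y_2/(Y_1V)\ge\delta^{1/2}/7$ with probability at least $1/2$ under the new measure. Therefore
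$$
\lambda_{12}\ge\tfrac12E\min\{\delta e^{(1-\delta)\mathcal E_1^U},\delta^{1/2}/7\}\ge\tfrac12\int_0^{\log(\delta^{-1/2}/7)}\delta e^{-\delta t}\,dt\gtrsim\delta\log(1/\delta).
$$
Finally, let $\delta$ be a small constant times $\varepsilon\{\log(1/\varepsilon)\}^{(q+3)/2}$. Then $D\le\varepsilon$, and so $\omega(\varepsilon)\gtrsim\varepsilon\{\log(1/\varepsilon)\}^{(q+5)/2}$. ∎
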